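# Sampling with stochastic gradients in high dimension: subpolynomial dimension dependence and the optimal cost of noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider sampling from a smooth density on $\mathbb R^d$ that satisfies a log-Sobolev inequality, when the gradient of the potential can only be evaluated with noise. Existing query bounds for this problem either grow as a power of $d$ or treat $d$ as a constant. We prove that no power of $d$ is needed. For a well-conditioned target of unit scale and unbiased gradients of total variance $\sigma^2$, total variation error $\varepsilon$ is attained with $(1+\sigma^2/\varepsilon)(d/\varepsilon)^{o(1)}$ queries. If the noise is Gaussian with known variance $\sigma^2$ in each coordinate, then $(1+\sigma^2)(d/\varepsilon)^{o(1)}$ queries suffice, although every answer is wrong by about $\sigma\sqrt d$. These bounds, and their extension to higher moments, are optimal up to the subpolynomial factor.

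## 1 Introduction

This paper is about drawing a sample from a density $\pi\propto e^{-V}$ on $\mathbb R^d$, given random estimates of $\nabla V$. The problem arises in Bayesian learning, where gradients are computed on minibatches, and in private learning, where they are perturbed on purpose. Its basic measure of difficulty is the number of gradient queries.

In smooth, strongly convex stochastic optimization, this number depends on the conditioning, the noise level and the accuracy, but not on the dimension. Our first question is whether sampling behaves in the same way. With exact gradients, it was recently shown that $d^{o(1)}$ queries suffice for well-conditioned targets [Ope26]. That theorem does not cover perturbed answers, and the known high-dimensional bounds for stochastic gradients are polynomial in $d$.

Our second question is what the noise itself costs. In fixed dimension, the cost of finite-variance noise is proportional to $\sigma^2/\varepsilon$ [OW26]. We show that this remains true in every dimension, up to a subpolynomial factor.

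**Contributions.**

- For Gaussian noise, we give a sampler whose cost is governed by the variance of one coordinate of the noise. We also quantify the much stronger effect of a bias.
- For arbitrary unbiased noise with a finite moment of order $p\ge2$, we determine the query complexity for well-conditioned targets up to a subpolynomial factor, jointly in the dimension, the noise level and the accuracy.
- The upper bounds do not require convexity. Their arithmetic cost is $d$ times the query bound.

**Related work.** Stochastic gradient Langevin dynamics was proposed in [WT11]. Analyses with noisy gradients include [DK19, DNR23, XR26]. Chen, Chewi, Daskalakis and Rakhlin [CCDR26] showed that light-tailed noise permits a polylogarithmic dependence on $1/\varepsilon$, whereas finite variance forces a dependence of order $1/\varepsilon$. Their bounds for smooth potentials are polynomial in $d$. Ou and Wang [OW26] obtained matching bounds in fixed dimension. Section 5 discusses the origin of the techniques.

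**Notation.** We write $\gamma=\mathcal N(0,I_d)$, and $\xi$ always denotes a fresh draw from $\gamma$. Vectors and tensors carry the Euclidean norm $|\cdot|$, and $\|X\|_2=(\mathbf E|X|^2)^{1/2}$. In $\mathsf W_2$, $\mathsf{TV}$ and $\mathsf{KL}$, a random vector stands for its law.

Splitting the indices of a tensor $M$ into two nonempty groups turns it into a matrix. We write $|M|_{\rm all}$ for the largest operator norm over all such splits, and $|M|_\star$ for the largest over splits in which one group is a single index.

## 2 Problem statement and conditions

### 2.1 The setting of stochastic gradient oracles

A query at $x$ returns a random vector $G(x)$ whose law depends only on $x$. Different queries use independent randomness. The algorithm chooses its queries adaptively and never sees values of $V$. All query bounds below hold on every execution.

### 2.2 Conditions on the target distribution

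**Assumption 1.** The gradient $\nabla V$ is $L$-Lipschitz, and for some $\alpha\in(0,L]$,
$$\mathsf{KL}(\nu\|\pi)\le\frac1{2\alpha}\,\mathbf E_\nu\Big|\nabla\log\frac{d\nu}{d\pi}\Big|^2\qquad\text{for all }\nu .$$
The algorithm receives $L$, $\alpha$, a number $\Delta\ge1$, and one draw from a law $\nu_0$ with $\mathsf{KL}(\nu_0\|\pi)\le\Delta$.

Set $\kappa=L/\alpha$. The log-Sobolev inequality holds if $V$ is $\alpha$-strongly convex. In that case, given a point $x_0$ within distance $R$ of the minimizer, one can take $\nu_0=\mathcal N(x_0,I/L)$ and $\Delta=1+\frac d2\log\kappa+\frac12LR^2$.

### 2.3 Conditions on the noise

We consider two models. In both, $\sigma$ is known.

**Assumption 2.** $G(x)\sim\mathcal N(\nabla V(x)+e(x),\sigma^2I_d)$, where $\sup_x|e(x)|\le\beta$.

**Assumption 3.** For a known $p\ge2$ and all $x$, we have $\mathbf EG(x)=\nabla V(x)$ and $\mathbf E|G(x)-\nabla V(x)|^p\le\sigma^p$.

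The first model describes gradients released through the Gaussian mechanism. The second describes minibatch gradients, whose law is unknown and may vary with $x$.

## 3 Computing with noisy copies: preliminary considerations

In this section and in the proofs, space is rescaled so that $L=1$ and $\alpha=1/\kappa$. Errors are measured relative to the $1$-Lipschitz weight
$$w(y)=\sqrt d+|\nabla V(y)| .$$

### 3.1 Smoothed potentials

For $0<t\le1/2$, define
$$\pi_{t,y}(dx)\propto e^{-V(x)-|x-y|^2/(2t)}dx,\qquad V_t(y)=-\log\mathbf Ee^{-V(y+\sqrt t\,\xi)},\qquad s_t=\nabla V_t .$$
The law $\pi_{t,y}$ is $1/(2t)$-strongly log-concave, and $s_t(y)=\int\nabla V\,d\pi_{t,y}$.

The proximal sampler [LST21] repeats the steps $y=x+\sqrt t\,\xi$ and $x\sim\pi_{t,y}$. By [CCSW22, Theorem 3], under Assumption 1 its $n$th iterate has a law $\nu_n$ satisfying
$$\mathsf{KL}(\nu_n\|\pi)\le(1+\alpha t)^{-2n}\,\mathsf{KL}(\nu_0\|\pi).\tag{1}$$
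It therefore suffices to sample $\pi_{t,y}$ for a small $t$.

**Lemma 1.** For $0<u\le1/2$ and $j\ge2$, there are constants depending only on $j$ such that
$$|\nabla^jV_u|_\star\le C_ju^{1-j/2},\qquad|\nabla^jV_u|_{\rm all}\le C_ju^{-j/2}.$$
The map $s_u$ is $2$-Lipschitz, and $X\sim\pi_{u,y}$ satisfies $\|X-y\|_2\le\sqrt{2u}\,w(y)$. In particular, $|s_u-\nabla V|\le\sqrt{2u}\,w$ and $|s_u|\le2w$.

### 3.2 Passing to a smaller scale

Fix $t$, $y$ and $r\in(0,1/2]$, and put $\bar\rho=\sqrt{1-r^2}$. For $0\le\rho\le\bar\rho$, write $u=t(1-\rho^2)$ and $y'=y+\rho\sqrt t\,z$, and define
$$\mu_\rho(dz)=e^{V_t(y)-V_u(y')}\gamma(dz),\qquad b_\rho(z)=s_u(y'),\qquad H_\rho(z)=\nabla^2V_u(y').$$
Convolution of Gaussians shows that $\mu_\rho$ is a probability measure and that
$$\int\pi_{u,y'}\,\mu_\rho(dz)=\pi_{t,y}.\tag{2}$$
Let $\mathsf K_t(y)$ be the law of $y'$ when $\rho=\bar\rho$ and $z\sim\mu_{\bar\rho}$. By (2), a draw from $\mathsf K_t(y)$ reduces sampling at scale $t$ to sampling at scale $r^2t$.

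Let $T_\rho$ be the flow of $dz/d\rho=-\sqrt t\,b_\rho(z)$ with $T_0=\mathrm{id}$, and let $J_\rho=\nabla T_\rho$. Set
$$f(z)=b_{\bar\rho}(T_{\bar\rho}z),\qquad U(z)=\int_0^{\bar\rho}J_\rho(z)^{-1}H_\rho(T_\rho z)\,d\rho .$$
For $\eta>0$, the *centering flow* on $\mathbb R^{2d}$ is
$$\dot z_\theta=-\eta^{-1}\sqrt t\,U(z_\theta)g_\theta,\qquad\dot g_\theta=\eta^{-1}\big(f(z_\theta)-s_t(y)\big).\tag{3}$$

**Lemma 2.** The map $T_\rho$ pushes $\gamma$ to $\mu_\rho$, and the flow (3) preserves $\gamma\otimes\gamma$. Consequently, if $(z_0,g_0)\sim\gamma\otimes\gamma$, then
$$\eta g_0+\int_0^1f(z_\theta)\,d\theta=s_t(y)+\eta g_1\sim\mathcal N(s_t(y),\eta^2I).\tag{4}$$

The left side of (4) evaluates $s_{r^2t}$ at certain points. Computing those points requires other values of the smoothed gradients, but these enter with the small coefficient $\sqrt t/\eta$. Crude values can thus be used to produce better ones.

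### 3.3 Noisy copies

A *copy of $y$ at level $\zeta$* is a draw from $\mathcal N(y,\zeta^2I)$. Two operations on copies do not require knowing $y$.

- **Raising.** Adding independent Gaussian noise raises the level to any larger value.
- **Splitting.** Suppose $\sum_i\zeta_i^{-2}\le\zeta^{-2}$. Then $\operatorname{diag}(\zeta_i^2)-\zeta^2\mathbf 1\mathbf 1^{\mathsf T}\succeq0$. Draw centered Gaussian vectors $(\chi_i)$ with this covariance in each coordinate. If $x$ is a copy at level $\zeta$, the vectors $x+\chi_i$ are independent copies at levels $\zeta_i$.

Both operations add noise that is independent of the input, so they are defined for any input. We will build routines that turn a copy of $y$ into an approximate copy of $s_t(y)$. Such routines can be composed, and the oracle noise becomes part of the noise that their outputs are required to contain.

## 4 Main results: query bounds in two noise models

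For $\varepsilon\in(0,1/2]$, put
$$\tau=\sigma/\sqrt\alpha,\qquad\Lambda=\kappa d\Delta/\varepsilon .$$

### 4.1 Gaussian noise

**Theorem 1.** For every $\delta>0$, there is a constant $C_\delta$ with the following property. Under Assumptions 1 and 2, an algorithm making at most
$$C_\delta\Lambda^\delta(\kappa+\tau^2)$$
queries outputs a vector $X$ with $\mathsf{TV}(X,\pi)\le\varepsilon+C_\delta\Lambda^\delta\beta/\sqrt\alpha$.

**Remark 1 (Impact of noise).** Take $L$, $\alpha$ and $\sigma$ of order one, $\Delta$ polynomial in $d$, and $\beta=0$. Each answer has an error of norm about $\sqrt d$, comparable to a typical gradient. Nevertheless, $d^{o(1)}$ queries give a sample with constant error. By contrast, a bias of constant norm can shift a Gaussian target by a constant in total variation.

### 4.2 Noise with a finite moment

**Theorem 2.** For every $\delta>0$, there is a constant $C_\delta$ with the following property. Under Assumptions 1 and 3, an algorithm making at most
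$$C_\delta\Lambda^\delta\Big\{\kappa+\tau^2+\sqrt\kappa\,(\tau^p/\varepsilon)^{1/(p-1)}\Big\}$$
queries outputs a vector $X$ with $\mathsf{TV}(X,\pi)\le\varepsilon$.

The matching lower bounds come from two-point arguments of the kind used in [CCDR26, OW26]. We include them to fix the dependence on all parameters.

**Proposition 1.** Let $\varepsilon\le1/10$ and $d\ge1$. Suppose an algorithm makes at most $N$ queries and attains error $\varepsilon$ for every target $\mathcal N(m,I/\alpha)$ with $|m|\le\alpha^{-1/2}$, starting from $\nu_0=\mathcal N(0,I/\alpha)$.

1. If it does so under Assumption 2 with $\beta=0$, then $N\ge\tau^2/5$.
2. If it does so for every oracle satisfying Assumption 3, then
$$N\ge\max\Big\{\frac{\tau^2}{5p},\ \frac1{200}\Big(\frac{\tau^p}{\varepsilon}\Big)^{1/(p-1)}\Big\}.$$

**Remark 2 (Optimality).** For fixed $p$, bounded $\kappa$ and polynomial $\Delta$, the query complexity under Assumption 3 is
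$$\big\{1+\tau^2+(\tau^p/\varepsilon)^{1/(p-1)}\big\}\,(d/\varepsilon)^{o(1)}.$$
For $p=2$, this is $(1+\sigma^2/(\alpha\varepsilon))(d/\varepsilon)^{o(1)}$. Under Assumption 2, the noise term $\tau^2$ is optimal for every $\kappa$, up to the factor $\Lambda^\delta$.

**Remark 3 (Computation).** The algorithms use only linear combinations of vectors, inner products and elementary random draws. In real arithmetic, their cost is at most $d$ times the stated query bounds. The constants $C_\delta$ are very large, and we make no claim of practical efficiency.

## 5 Relation to prior work: extended discussion

Earlier approaches to stochastic gradients fall into two groups. The first analyzes a Langevin discretization and bounds the effect of the noise on each step [DK19, DNR23, XR26]. The second implements the proximal sampler by rejection sampling with unbiased estimates of the log-acceptance probability [CCDR26]. For smooth potentials, both use step sizes that are inverse polynomial in $d$. We use the rejection technique of [CCDR26] only to make the noise at a fixed query point Gaussian (Lemma 4), where its cost does not depend on $d$.

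The fact that the dimension exponent is zero for exact gradients is due to [Ope26]. To the best of our knowledge, our noiseless ingredients are of the same nature as those of that work. These are the dimension-free tensor estimates, a measure-preserving flow that produces a conditional mean plus Gaussian noise, and a recursion on accuracy in which such noise is absorbed. We claim no priority for them, and we prove everything we need. The new results are the guarantees for stochastic oracles.

Several other tools are borrowed. The map $T_\rho$ is the flow of [KM12]. The identity $\mathcal Db=\sqrt t\,\nabla^*H$ in Appendix B.2 is a deterministic form of the martingale property of the score, which is used in [CDS25, AVD25] to control local errors of diffusion models. Splitting is Gaussian cloning [BBH18]. The polynomials in Appendix B.1 were combined with the Poincaré inequality in [LL22], and collocation was used for sampling in [LSV18].

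## 6 Conclusion

For well-conditioned targets, noisy gradients do not force a polynomial dependence on the dimension, and one-dimensional examples already determine the cost of the noise. We have not determined the optimal dependence on $\kappa$. In particular, we do not know whether the factor $\sqrt\kappa$ in the last term of Theorem 2 is needed. The true size of the subpolynomial factor is also left open.

# Appendix

## A Proofs of the main results

### A.1 Main recursion

We first state a finite version of (4) in terms of exact smoothed gradients. It is proved in Appendix B.4.

**Lemma 3.** For every integer $B\ge1$, there are $r_0>0$ and weights $\omega_1,\dots,\omega_k\in(0,1/2]$ summing to one, with the following property. Let $r\le r_0$, $0<\eta\le1$ and $r^B\le t\le r^{22}\eta^2$. Then there is a circuit with $Q\le r^{-7}$ gates and $k$ outputs,
$$
\begin{aligned}
a_i&=y+\sqrt t\,(\lambda_iz+\lambda_i'g)+\frac{\sqrt t}{\eta}\sum_{j<i}c_{ij}S_j,\qquad S_i=s_{u_i}(a_i),&&i\le Q,\\
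y_q&=y+\bar\rho\sqrt t\,z+\frac{\sqrt t}{\eta}\sum_jc'_{qj}S_j,&&q\le k .
\end{aligned}
$$
Its scalars depend only on $(B,r,t,\eta)$ and satisfy
$$u_i\in[r^2t,t],\qquad|\lambda_i|,|\lambda_i'|\le1,\qquad\sum_j|c_{ij}|\le r^{-10},\qquad\sum_j|c'_{qj}|\le r^{-10}.$$
For every $y$, if $(z,g)\sim\gamma\otimes\gamma$, then:

(i) $\mathsf W_2(y_1,\mathsf K_t(y))\le r^Bw(y)$;

(ii) $\mathsf W_2\big(\eta g+\sum_q\omega_qs_{r^2t}(y_q),\ \mathcal N(s_t(y),\eta^2I)\big)\le r^Bw(y)$;

(iii) $\|w(a_i)\|_2\le4w(y)$ and $\|w(y_q)\|_2\le4w(y)$.

**Parameters.** Fix a multiple of four $K\ge12$, and set
$$A=2K(6K+16)+40,\qquad B=2AK,\qquad t_0=r^{2A}.$$
In A.1 and A.2, constants $C$ depend only on $K$, and $r$ is sufficiently small in terms of $K$. For $0\le\ell\le K$, define the input and output levels
$$\zeta_\ell(t)=r^{6\ell}\sqrt t,\qquad\eta_\ell=r^{(6K+16)(K-\ell)}.$$
Note that $\eta_0=r^{A/2-20}$. A *basic query* at $x$ returns $\nabla V(x)+\eta_0\xi$.

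**Routines.** For $0<t\le t_0$, we define a randomized routine $\mathsf M_{\ell,t}$. Its intended input is a copy of an unknown point $y$ at level $\zeta_\ell(t)$.

If $\ell=0$ or $t<r^B$, it makes one basic query at its input and raises the answer to level $\eta_\ell$.

Otherwise, put $\eta=\eta_\ell(1-\sum_q\omega_q^2)^{1/2}\ge\eta_\ell/2$. Then
$$\vartheta:=r^{-10}\sqrt t/\eta\le2r^{A/2+10},\tag{5}$$
so Lemma 3 applies. On input $x$, the routine proceeds as follows.

1. Split $x$ into $x^{(0)}$ at level $\bar\rho\sqrt t$ and $x^{(1)},\dots,x^{(Q)}$ at level $r^{-4}\zeta_\ell(t)$. Draw $g\sim\gamma$.

2. For $i=1,\dots,Q$, form
$$\Big(1-\frac{\lambda_i}{\bar\rho}\Big)x^{(i)}+\frac{\lambda_i}{\bar\rho}x^{(0)}+\sqrt t\,\lambda_i'g+\frac{\sqrt t}\eta\sum_{j<i}c_{ij}\tilde S_j^{(i)} .$$
Raise this vector to level $\zeta_{\ell-1}(u_i)$ and call it $\tilde a_i$. Compute $\tilde S_i=\mathsf M_{\ell-1,u_i}(\tilde a_i)$. Treat $\tilde S_i$ as having level $\eta_{\ell-1}$, and split it into $\tilde S_i^{(1)},\dots,\tilde S_i^{(Q+k)}$ at level $r^{-4}\eta_{\ell-1}$.

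3. For $q=1,\dots,k$, form $x^{(0)}+\frac{\sqrt t}\eta\sum_jc'_{qj}\tilde S_j^{(Q+q)}$. Raise it to level $\zeta_\ell(r^2t)$ and call it $\tilde y_q$.

4. Return $\eta g+\sum_q\omega_q\mathsf M_{\ell,r^2t}(\tilde y_q)$.

In steps 2 and 3, the level of a linear combination is computed by treating $x^{(0)}$ and $g$ as constants, and the other vectors as independent copies at their stated levels.

The splits are allowed because $r^{12\ell}/\bar\rho^2+Qr^8\le1$ and $(Q+k)r^8\le1$. For the raising operations, the terms involving $\tilde S$ have total level at most
$$\frac{\sqrt t}\eta\,r^{-14}\eta_{\ell-1}\le2r^{6K+2}\sqrt t\le\zeta_\ell(r^2t).$$
The term involving $x^{(i)}$ has level at most $3r^{6\ell-4}\sqrt t$. The sum of these two bounds is at most $r^{6\ell-5}\sqrt t\le\zeta_{\ell-1}(u_i)$. Hence the routine is well defined.

**Proposition 2.** The routine $\mathsf M_{\ell,t}$ makes at most $Cr^{-7\ell}$ basic queries. For all $x,x',y$,
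$$\mathsf W_2\big(\mathsf M_{\ell,t}(x),\mathsf M_{\ell,t}(x')\big)\le2^B|x-x'|,\tag{6}$$
$$\mathsf W_2\big(\mathsf M_{\ell,t}(y+\zeta_\ell(t)\xi),\ \mathcal N(s_t(y),\eta_\ell^2I)\big)\le Cr^{A\ell/2}w(y).\tag{7}$$
If $\ell\ge1$ and $t\ge r^B$, the kernel $x\mapsto\tilde y_1$ is $2$-Lipschitz in $\mathsf W_2$. On input $y+\zeta_\ell(t)\xi$, it satisfies
$$\mathsf W_2\big(\tilde y_1,\ \mathsf K_t(y)*\mathcal N(0,\zeta_\ell(r^2t)^2I)\big)\le Cr^{A\ell/2}w(y).\tag{8}$$

*Proof.* Let $n(t)\le B$ be the least integer $n\ge0$ with $r^{2n}t<r^B$. We use induction on $\ell$ and, for fixed $\ell$, on $n(t)$. Both ranges are bounded in terms of $K$, so constants may grow at each step.

The query count follows because the routine makes $Q$ calls with index $\ell-1$ and $k$ calls at a smaller scale.

In the base case, the routine is $1$-Lipschitz. By Lemma 1, its error is at most $\sqrt{td}+\sqrt{2t}\,w(y)\le3\sqrt t\,w(y)$. This gives (7) both when $\ell=0$ and when $t<r^B$.

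*Lipschitz bound.* Couple the runs on $x$ and $x'$ by using the same $g$ and the same splitting and raising noises. Couple the recursive calls by induction. Let $D_i$ be the $L^2$ distance between the two versions of $\tilde S_i$. The coefficients of $x^{(i)}$ and $x^{(0)}$ in step 2 sum to one, so
$$D_i\le2^B\big(|x-x'|+\vartheta\max_{j<i}D_j\big).$$
For small $r$ we have $2^B\vartheta\le1/2$, and therefore $D_i\le2^{B+1}|x-x'|$. The two versions of each $\tilde y_q$ are then within $2|x-x'|$. Step 4 gives the Lipschitz constant $2^{n(t)}$, which proves (6).

*Accuracy.* Suppose the input is a copy of $y$ at level $\zeta_\ell(t)$. Define $z$ by $x^{(0)}=y+\bar\rho\sqrt t\,z$, so that $(z,g)\sim\gamma\otimes\gamma$. Let $a_i,S_i,y_q$ be the exact circuit values at $(y,z,g)$.

For $0\le i\le Q$, let *hybrid $i$* be the run of steps 1–3 in which, for each $j\le i$, call $j$ returns $S_j+\eta_{\ell-1}\xi_j$ with fresh $\xi_j$.

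Condition on $(z,g)$. Hybrids $i-1$ and $i$ agree until call $i$. At that moment, the copies produced by all earlier splits are independent and have their stated laws. Each is used at most once. Hence $\tilde a_i$ is a copy of $a_i$ at level $\zeta_{\ell-1}(u_i)$, and it is independent of all unused copies.

By (7) for $\ell-1$, we can couple the two versions of $\tilde S_i$ at $L^2$ distance
$$D\le Cr^{A(\ell-1)/2}w(a_i),$$
while leaving the unused copies equal. Continue with the coupling used for (6). If all gate outputs so far differ by at most $D$, the next one differs by at most $2^B\vartheta D\le D$. Thus each $\tilde y_q$ differs by at most $\vartheta D$.

Average over $(z,g)$ using Lemma 3(iii), and glue the $Q$ couplings. By (5), each $\tilde y_q$ of the real run is within $L^2$ distance
$$CQ\vartheta\,r^{A(\ell-1)/2}w(y)\le Cr^{A\ell/2}w(y)\tag{9}$$
of its counterpart in hybrid $Q$, and the two runs share the same $g$.

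In hybrid $Q$, given $(z,g)$, the vectors $\tilde y_q$ are independent copies of the $y_q$ at level $\zeta_\ell(r^2t)$. Lemma 3(i) now gives (8).

For (7), first replace the arguments in step 4 by those of hybrid $Q$, using (6) and (9). Then replace each call by an independent copy of $s_{r^2t}(y_q)$ at level $\eta_\ell$, using (7) at the smaller scale and Lemma 3(iii). The total error is at most $Cr^{A\ell/2}w(y)$. The result has the law of
$$\eta g+\sum_q\omega_qs_{r^2t}(y_q)+\eta_\ell\Big(\sum_q\omega_q^2\Big)^{1/2}\xi .$$
Lemma 3(ii) and the definition of $\eta$ complete the proof. ∎

### A.2 Proof of Theorem 1: Gaussian noise

**Sampling $\pi_{t_0,y}$.** Put $t_j=r^{2j}t_0$ and $n_0=AK/4-A$. Then $\sqrt{t_{n_0}}=r^{AK/4}$ and $t_{n_0}\ge r^B$.

Start from $y+\zeta_K(t_0)\xi$. For $j=0,\dots,n_0-1$, apply the kernel $x\mapsto\tilde y_1$ of $\mathsf M_{K,t_j}$. Finally, raise the result from level $\zeta_K(t_{n_0})$ to level $\sqrt{t_{n_0}}$. This uses at most $Cr^{-7K}$ basic queries.

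We compare with the exact chain $Y_0=y$, $Y_{j+1}\sim\mathsf K_{t_j}(Y_j)$. Lemma 3(i) and (iii) give $\|w(Y_j)\|_2\le5^jw(y)$. Let $e_j$ be the $\mathsf W_2$ distance from the computed state to $Y_j+\zeta_K(t_j)\xi$. Proposition 2 gives
$$e_0=0,\qquad e_{j+1}\le2e_j+Cr^{AK/2}w(y).$$
The last raising adds noise of variance at least $t_{n_0}/2$. Since $\mathsf{TV}(a+s\xi,a'+s\xi)\le|a-a'|/(2s)$, the output is within total variation $Cr^{AK/4}w(y)$ of $Y_{n_0}+\sqrt{t_{n_0}}\,\xi$.

For any $u\le1/2$ and any $v$, the log-Sobolev inequality for $\pi_{u,v}$ yields
$$\mathsf{KL}(v+\sqrt u\,\xi\,\|\,\pi_{u,v})\le u\,\mathbf E|\nabla V(v+\sqrt u\,\xi)|^2\le u\,w(v)^2 .$$
Apply this with $u=t_{n_0}$ and $v=Y_{n_0}$. Pinsker's inequality and (2) give
$$\mathsf{TV}(\text{output},\pi_{t_0,y})\le Cr^{AK/4}w(y).\tag{10}$$

**Sampling $\pi$.** Run the proximal sampler at scale $t_0$ for $n=\lceil\kappa t_0^{-1}\log(2\Delta/\varepsilon^2)\rceil$ steps, using the procedure above. By (1) and Pinsker's inequality, the exact chain ends within $\varepsilon/2$ of $\pi$.

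Every iterate of the exact chain satisfies $\mathsf W_2(\nu_i,\pi)\le\sqrt{2\kappa\Delta}$. This follows from (1) and from Talagrand's inequality $\mathsf W_2^2\le2\kappa\,\mathsf{KL}$, which is implied by Assumption 1 [OV00]. Integration by parts gives $\mathbf E_\pi|\nabla V|^2\le d$. Thus every center $y$ of the exact chain satisfies $\mathbf Ew(y)\le3\sqrt d+\sqrt{2\kappa\Delta}$.

Couple the computed and exact chains until they first disagree. By (10), the probability of a disagreement is at most
$$Cn\,r^{AK/4}\sqrt{\kappa d\Delta}\le C\varepsilon\Lambda^3r^{A(K-8)/4}.$$
This is at most $\varepsilon/2$ if $r=c\Lambda^{-12/(A(K-8))}$ with $c=c(K)$ small enough.

Let $N\le Cnr^{-7K}$ be the number of basic queries. Since $\eta_0^{-2}\le r^{-A}$ and $7K\le A$,
$$N/\eta_0^2\le C\kappa r^{-4A}\log\Lambda\le C\kappa\Lambda^{48/(K-8)}\log\Lambda .$$
Taking $K$ large in terms of $\delta$, we obtain a sampler with error $\varepsilon$ for which
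$$N\le N/\eta_0^2\le C_\delta\kappa\Lambda^\delta.\tag{11}$$

**Supplying the basic queries.** Under Assumption 2, average $\lceil1+\sigma^2/\eta_0^2\rceil$ answers and raise the average to level $\eta_0$. Since $\kappa\sigma^2=\tau^2$, the query bound follows from (11).

If $\beta=0$, this simulates a basic query exactly. Otherwise, each simulated answer has KL divergence at most $\beta^2/(2\eta_0^2)$ from a basic answer. The chain rule and Pinsker's inequality bound the additional error by
$$\beta\sqrt N/(2\eta_0).\tag{12}$$
Together with (11), this proves the theorem. ∎

Each execution of steps 1–4 uses $O((Q+k)^3)$ vector operations outside its recursive calls. This costs a fixed power of $1/r$ per query, which is absorbed by increasing $K$. Remark 3 follows.

### A.3 Proof of Theorem 2: noise with a finite moment

**Lemma 4.** Under Assumption 3, let $\eta,\beta>0$ and $\nu\in(0,1/2]$. There is an absolute constant $C$ such that, with at most
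$$C\log^3(1/\nu)\Big\{1+\frac{\sigma^2}{\eta^2}+\frac1\eta\Big(\frac{\sigma^p}\beta\Big)^{1/(p-1)}\Big\}$$
queries at $x$, one can produce a vector within total variation $\nu$ of a mixture of laws $\mathcal N(m,\eta^2I)$ satisfying $|m-\nabla V(x)|\le\beta$.

Use the sampler satisfying (11), and write $N'=N/\eta_0^2$. Answer its basic queries by Lemma 4, with
$$\eta=\eta_0,\qquad\beta=\varepsilon/\sqrt{N'},\qquad\nu=\varepsilon/N .$$
By convexity of the KL divergence, (12) also holds for mixtures. The total error is therefore at most $3\varepsilon$. Since $\eta_0\le1$, the number of queries is at most
$$C\log^3(N/\varepsilon)\,N'\Big\{1+\sigma^2+\big(\sigma^p\sqrt{N'}/\varepsilon\big)^{1/(p-1)}\Big\}.$$
Substitute (11) and $\sigma=\tau/\sqrt\kappa$. The power of $\kappa$ in the last term is $1+\frac{1-p}{2(p-1)}=\frac12$. Replacing $\varepsilon$ by $\varepsilon/3$ and $\delta$ by $\delta/3$ proves the theorem. ∎

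### A.4 Proof of Proposition 1: lower bounds

Let $e_1$ be the first basis vector. The targets with $m=\pm e_1/\sqrt\alpha$ are at total variation distance at least $0.68$. The corresponding outputs must therefore be at distance at least $0.48$.

Under Gaussian noise, the two transcripts have KL divergence at most $2N/\tau^2$. Pinsker's inequality gives $N\ge\tau^2/5$. The noise $\sigma p^{-1/2}\xi_1e_1$, with $\xi_1$ a scalar standard Gaussian, satisfies Assumption 3. The same argument then gives $N\ge\tau^2/(5p)$.

Next, compare the means $0$ and $m=10\varepsilon e_1/\sqrt\alpha$. The targets are at distance at least $3\varepsilon$. For the first, let the oracle return $\alpha x$. For the second, let it return $\alpha x-\alpha m/q$ with probability $q$, and $\alpha x$ otherwise, where
$$q=\min\Big\{1,\ \big(2(10\varepsilon/\tau)^p\big)^{1/(p-1)}\Big\}.$$
This oracle is unbiased. Its noise vanishes if $q=1$, and otherwise has $p$th moment at most $2|\alpha m|^pq^{1-p}=\sigma^p$. The two runs can be coupled to differ with probability at most $Nq$. Hence $Nq\ge\varepsilon$, which gives the remaining bound. ∎

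## B Proofs of the auxiliary lemmas

We use two elementary facts about tensors of order at least two. First, $|M|\le\sqrt d\,|M|_\star$. Second, if $M\cdot M'$ denotes contraction along one index of each tensor, then $|M\cdot M'|_\star\le|M|_\star|M'|_\star$. To see the second fact, apply first the tensor containing the distinguished index, and then apply the other tensor to the contracted index.

### B.1 Proof of Lemma 1: derivatives of the smoothed potential

Let $X\sim\pi_{u,y}$ and $Z=(X-y)/\sqrt u$. The law of $Z$ has Poincaré constant at most $2$. Define symmetric tensors $\mathcal A_j(Z)$ by
$$\mathcal E_a(Z)=\frac{e^{a\cdot Z}}{\mathbf Ee^{a\cdot Z}}=\sum_{j\ge0}\langle\mathcal A_j(Z),a^{\otimes j}\rangle .$$
Then $\mathcal A_0=1$, and $\mathbf E\mathcal A_j=0$ for $j\ge1$. Since $\nabla_Z\mathcal E_a=a\mathcal E_a$, every symmetric tensor $M$ of order $j$ satisfies
$$\partial_{Z_i}\langle M,\mathcal A_j\rangle=\langle M[e_i],\mathcal A_{j-1}\rangle,$$
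where $M[e_i]$ is the slice of $M$ with one index fixed to $i$. Repeated use of the Poincaré inequality gives
$$\|\langle M,\mathcal A_j\rangle\|_2\le2^{j/2}|M|.\tag{13}$$

For a unit vector $v$, the variable $\phi=v\cdot\nabla V(X)$ has variance at most $2u$. Moreover, $v\cdot s_u(y+\sqrt u\,a)=\mathbf E[\phi\,\mathcal E_a(Z)]$. By (13) and the Cauchy–Schwarz inequality, for $j\ge1$,
$$\frac{u^{j/2}}{j!}\,|\nabla^j(v\cdot s_u)(y)|=|\mathbf E[\phi\mathcal A_j]|\le\sqrt{2u}\,2^{j/2}.$$
As $\nabla^{j+1}V_u$ is symmetric, this proves the bound on $|\cdot|_\star$. The case $j=1$ gives the Lipschitz constant $2$.

For the other norm, let
$$\psi(a)=\log\mathbf Ee^{a\cdot Z}=V_u(y)-V_u(y+\sqrt u\,a)+|a|^2/2 .$$
Then
$$\psi(a+a')-\psi(a)-\psi(a')=\log\Big(1+\sum_{i,j\ge1}\big\langle\mathbf E[\mathcal A_i\otimes\mathcal A_j],\,a^{\otimes i}\otimes a'^{\otimes j}\big\rangle\Big).$$
By (13), the matrix $\mathbf E[\mathcal A_i\otimes\mathcal A_j]$ has operator norm at most $2^{(i+j)/2}$. The coefficient of bidegree $(i,j)$ on the left is $\nabla^{i+j}\psi(0)/(i!j!)$. On the right, it is a finite linear combination of tensor products of these matrices, restricted to symmetric tensors. Its operator norm is therefore bounded in terms of $i+j$. This proves the bound on $|\cdot|_{\rm all}$.

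Finally, integration by parts and strong convexity give
$$d=\mathbf E\big\langle X-y,\nabla V(X)+(X-y)/u\big\rangle\ge\frac{\|X-y\|_2^2}{2u}-|\nabla V(y)|\,\|X-y\|_2 .$$
Hence $\|X-y\|_2\le\sqrt{2ud}+2u|\nabla V(y)|\le\sqrt{2u}\,w(y)$. ∎

### B.2 Proof of Lemma 2: the two flows

The adjoint of the gradient in $L^2(\mu_\rho)$ is
$$\nabla_\rho^*F=-\operatorname{div}F+(z+\rho\sqrt t\,b_\rho)\cdot F .$$
On a tensor field, it acts on one specified index. We omit the subscript $\rho$ when it is clear.

The heat equation gives $\partial_uV_u=\frac12\operatorname{tr}\nabla^2V_u-\frac12|\nabla V_u|^2$. It follows that
$$\partial_\rho\log\mu_\rho=-\sqrt t\,\big(z\cdot b+\rho\sqrt t\,|b|^2-\rho\sqrt t\operatorname{tr}H\big)=\nabla^*(-\sqrt t\,b).$$
This is the continuity equation for the Lipschitz velocity $-\sqrt t\,b$. Thus $T_\rho$ pushes $\gamma$ to $\mu_\rho$.

Let $\mathcal D=\partial_\rho-\sqrt t\,b\cdot\nabla$ be the derivative along this flow. Put $M_j=(\nabla^jV_u)(y')$, so that $M_1=b$ and $M_2=H$. Differentiating the equation for $V_u$ gives
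$$\mathcal DM_j=\sqrt t\,\nabla^*M_{j+1}+t\rho\sum_{\emptyset\ne S\subsetneq\{1,\dots,j\}}M_{|S|+1}\cdot M_{j-|S|+1},\tag{14}$$
where $S$ specifies the free indices of the first factor. In particular, $\mathcal Db=\sqrt t\,\nabla^*H$.

A change of variables in the definition of the adjoint shows that
$$(\nabla_\rho^*F)\circ T_\rho=\nabla_0^*\big(J_\rho^{-1}F\circ T_\rho\big).\tag{15}$$
Since $b_0=s_t(y)$, integration in $\rho$ yields, for fixed $g$,
$$g\cdot\big(f(z)-s_t(y)\big)=\sqrt t\,\nabla_0^*(Ug)(z).\tag{16}$$
By (16), the divergence of the field (3) with respect to $\gamma\otimes\gamma$ is zero, because the contributions of its two components cancel. The field is smooth and grows at most linearly, since $U$ is bounded and $f$ is Lipschitz. Its flow is therefore global and preserves $\gamma\otimes\gamma$. Integrating the second equation in (3) gives (4). ∎

### B.3 Regularity of the trajectories

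**Lemma 5.** Let $(z,g)\sim\gamma\otimes\gamma$ and $k\ge1$. The following bounds hold at every time for the $L^2$ norm of the $k$th derivative. The constants depend only on $k$.

(a) For $\rho\mapsto b_\rho(T_\rho z)$ and $\rho\mapsto J_\rho(z)^{-1}H_\rho(T_\rho z)g$, the bound is $C_kr^{-2k-2}\sqrt d/t$.

(b) Fix $\rho$, and solve $\ddot x=-x-\rho\sqrt t\,b_\rho(x)$ with $x_0=T_\rho z$ and $\dot x_0=g$. Then $x_\theta\sim\mu_\rho$. For $\theta\mapsto b_\rho(x_\theta)$ and $\theta\mapsto T_\rho^{-1}(x_\theta)-x_\theta$, the bound is $C_kr^{-2k}\sqrt d$.

(c) For $z_\theta$, $g_\theta$ and $f(z_\theta)$ along (3), started at $(z,g)$, the bound is $C_k\big(\sqrt t/(\eta r^2)\big)^k\sqrt d$.

*Proof.* We rescale so that the constants do not depend on $r$. Put
$$\partial=r\nabla,\qquad\partial^*=r\nabla^*,\qquad D=r^2\mathcal D,\qquad E_j=(r\sqrt t)^jM_j .$$
Then $\partial E_j=\rho E_{j+1}$. Since $u\ge r^2t$, Lemma 1 gives $|E_j|_{\rm all}\le C_j$ for $j\ge2$.

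For a field $F$ with values in any Euclidean space, define
$$\|F\|_{(n)}=\sum_{i=0}^n\|\partial^iF\|_{L^2(\mu_\rho)}.$$
All fields below and their derivatives have polynomial growth, which justifies the integrations by parts.

*Step 1: the adjoint loses one derivative.* We have $\partial_i\partial_j^*=\partial_j^*\partial_i+\Theta_{ij}$, where $\Theta=r^2I+\rho^2E_2$. Consequently,
$$\|\partial^*F\|_{(0)}^2=\mathbf E\sum_{i,j}\langle\partial_iF_j,\partial_jF_i\rangle+\mathbf E\langle F,\Theta F\rangle\le C\|F\|_{(1)}^2 .$$
By the Leibniz rule, multiplication by $\Theta$ is bounded for each norm $\|\cdot\|_{(n)}$. Induction using the commutation relation gives
$$\|\partial^*F\|_{(n)}\le C_n\|F\|_{(n+1)}.\tag{17}$$
The same proof applies to the product measure $\mu_\rho\otimes\gamma$.

*Step 2: proof of (a).* Let $\mathcal T$ be the class of tensor expressions generated from the $E_j$, $j\ge2$, by the following operations:

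- permutation of indices;
- linear combination, with coefficients polynomial in $\rho$ and $r$;
- contraction of two tensors along one index;
- application of $\partial^*$ to a tensor of order at least three.

We claim that each $M\in\mathcal T$ is a *multiplier*, in the following sense. Split its indices into nonempty groups of inputs and outputs, and let it act on a field $F$, which may have additional indices. Then
$$\|MF\|_{(n)}\le C\|F\|_{(n+a)},\tag{18}$$
where $a$ and $C$ depend only on the expression and on $n$.

For $E_j$, this follows from the Leibniz rule and the bounds on $|\cdot|_{\rm all}$. The property is preserved by $\partial^*$, because of (17) and the identity
$$\sum_i(\partial_i^*M_i)F=\sum_i\partial_i^*(M_iF)+\sum_iM_i\,\partial_iF .$$
For a contraction, each factor has at least one free index, and both groups are nonempty. Hence one factor has an input index while the other has an output index. Apply the former first, treating the contracted index as an output. Then apply the latter, treating that index as an input. This expresses the contraction as a composition of two multipliers and proves the claim.

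Taking for $F$ the constant identity matrix shows that every matrix $M\in\mathcal T$ satisfies $\|M\|_{(n)}\le C\sqrt d$.

Next, $\frac d{d\rho}J_\rho^{-1}=t\rho J_\rho^{-1}H_\rho(T_\rho z)$. Therefore
$$\frac d{d\rho}\big(J_\rho^{-1}F\circ T_\rho\big)=J_\rho^{-1}\big(\mathcal DF+t\rho HF\big)\circ T_\rho.\tag{19}$$
Differentiating (15) now gives $D\partial^*F=\partial^*(DF+\rho E_2F)$. Identity (14) becomes
$$DE_j=\partial^*E_{j+1}+\rho\sum_SE_{|S|+1}\cdot E_{j-|S|+1}.$$
Together with the Leibniz rule, these identities show that $\mathcal T$ is closed under $D$.

It follows that $D^kE_1=\partial^*M$ for a matrix $M\in\mathcal T$, and that $(D+\rho E_2)^kE_2\in\mathcal T$. Both have $L^2$ norm at most $C_k\sqrt d$. Undoing the scaling proves (a). For the second curve, we also use (19), the bound $|J_\rho^{-1}|_\star\le e^{2t}$, and the independence of $g$ and $z$.

*Step 3: spatial derivatives of the flow.* The first bound in Lemma 1 gives
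$$|\partial^jb|_\star\le C_jr\sqrt t\quad(j\ge1),\qquad|\partial^jH|_\star\le C_j\quad(j\ge0).$$
In the coordinates $z/r$, every derivative of positive order of the velocity of $T_\rho$ thus has $\star$-norm at most $C_j$. Each term in the chain rule for higher derivatives is obtained by successive contractions along one index. Submultiplicativity, Grönwall's lemma and induction on $j$ then give
$$|\partial^jT_\rho|_\star+|\partial^jT_\rho^{-1}|_\star\le C_jr\qquad(j\ge1).$$
Since $J_\rho^{-1}=(\nabla T_\rho^{-1})\circ T_\rho$, the chain rule also gives
$$|\partial^jU|_\star\le C_j\quad(j\ge0),\qquad|\partial^jf|_\star\le C_j\quad(j\ge1).$$
Thus each function $\phi$ evaluated along a trajectory in (b) or (c) satisfies $\|\partial\phi\|_{(n)}\le C_n\sqrt d$. Moreover, multiplication by $U$ or $U^{\mathsf T}$ on one index is bounded for every norm $\|\cdot\|_{(n)}$.

*Step 4: proof of (b) and (c).* The Hamiltonian flow in (b) preserves $\mu_\rho\otimes\gamma$. With $v=\dot x$, its generator is
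$$\mathcal L\phi=r^{-2}\big(\partial_v^*\partial_x\phi-\partial_x^*\partial_v\phi\big).$$
By (16), the generator of (3), written with adjoints for $\gamma\otimes\gamma$, is
$$\mathcal L\phi=\frac{\sqrt t}{\eta r^2}\Big(\partial_z^*(U\partial_g\phi)-\partial_g^*(U^{\mathsf T}\partial_z\phi)\Big).$$
In both formulas, the second derivatives of $\phi$ cancel. By (17) and Step 3, $\|\mathcal L\phi\|_{(n)}$ is at most the displayed prefactor times $C_n\|\partial\phi\|_{(n+1)}$. By stationarity, the norm of the $k$th time derivative is $\|\mathcal L^k\phi\|_{(0)}$. Iterating the bound completes the proof. ∎

### B.4 Proof of Lemma 3: discretizing the centering identity

Let $k$ be an even integer, to be chosen in terms of $B$. In this proof, constants $C$ depend only on $k$, and $r$ is small in terms of $k$. Put $h=r^3$. Call an error *negligible* if its $L^2$ norm is at most
$$Cr^{k-c}t^{-c}w(y),$$
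where $c$ is an absolute constant. The factors $1/h$, $1/\sqrt t$ and $1/\eta\le1/\sqrt t$ preserve this property when applied an absolutely bounded number of times.

**Interpolation.** Partition an interval into equal cells of length at most $h$, using as few cells as possible. On each cell, interpolate at the $k$ Gauss–Legendre nodes. If a random curve has $k$th derivative bounded by $M$ in $L^2$, the interpolation error is at most $CMh^k$. The error in the first derivative is at most $CMh^{k-1}$.

A value of the interpolant is a linear combination of nodal values, with coefficients of total absolute value at most $C$. For its derivative, the corresponding bound is $C/h$, provided the cells have length at least $h/2$. This will hold whenever we differentiate.

**Picard iteration.** Consider a random curve on an interval of length at most one that satisfies
$$x(\theta)=x^0(\theta)+\int_0^\theta\chi(\theta,\theta')v(\theta')\,d\theta',\qquad|\chi|\le1,$$
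where $x^0$ and the scalar kernel $\chi$ are given. Suppose that $\|v\|_2\le Cw(y)/t$ and that the interpolation error of $v$ is negligible. Suppose also that at each node $\theta_j$ we have a $Cr^2$-Lipschitz map $\hat v_j$ such that $\hat v_j(x(\theta_j))-v(\theta_j)$ is negligible.

Replacing $v$ by its interpolant gives weights $\varpi_j(\theta)$ with $\sum_j|\varpi_j(\theta)|\le C$. Starting from $x_i=x^0(\theta_i)$, perform $k$ rounds of
$$x_i\leftarrow x^0(\theta_i)+\sum_j\varpi_j(\theta_i)\,\hat v_j(x_j).$$
This map contracts the maximum of the nodal $L^2$ distances by a factor at most $r$. The exact nodal values are a fixed point up to a negligible error. Hence the final nodal errors are negligible, and the same formula approximates $x(\theta)$ at any $\theta$. All computed points are $2$-Lipschitz functions of $x^0$ in the supremum norm.

*Step 1: the maps $T_\rho$ and $T_\rho^{-1}$.* The velocity $-\sqrt t\,b_\rho$ is $2t$-Lipschitz. By (2), Jensen's inequality and Lemma 1, $\|b_\rho\|_{L^2(\mu_\rho)}\le2w(y)$.

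Lemma 5(a) and Picard iteration, run forward or backward, give $2$-Lipschitz maps $\hat T_\rho$ and $\hat T_\rho^-$. They approximate $T_\rho$ and $T_\rho^{-1}$ with negligible error on inputs of law $\gamma$ and $\mu_\rho$, respectively. Each uses at most $C/h$ evaluations of functions $b_{\rho'}$, and these evaluations are our gates. Each map has the form
$$x\mapsto x+\sqrt t\sum_jc_jS_j,\qquad\sum_j|c_j|\le C .$$
Set $\hat f=b_{\bar\rho}\circ\hat T_{\bar\rho}$.

*Step 2: a directional derivative.* Let $R(\rho)=(J_\rho(z)^{-1}-I)g/\sqrt t$. For the curve in Lemma 5(b),
$$R(\rho)=\frac d{d\theta}\Big|_{\theta=0}\frac{T_\rho^{-1}(x_\theta)-x_\theta}{\sqrt t},$$
and
$$x_\theta=(T_\rho z)\cos\theta+g\sin\theta-\rho\sqrt t\int_0^\theta\sin(\theta-\theta')\,b_\rho(x_{\theta'})\,d\theta' .$$
Approximate $x_\theta$ on $[0,h]$ by Picard iteration, with $\hat T_\rho z$ in place of $T_\rho z$. Evaluate $(\hat T_\rho^--\mathrm{id})/\sqrt t$ at the resulting nodal points, and differentiate the interpolant at zero.

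Each approximate map is $C$-Lipschitz and is accurate at its exact input, since $(T_\rho z,g)\sim\mu_\rho\otimes\gamma$ and $x_\theta\sim\mu_\rho$. By Lemma 5(b), we obtain $R(\rho)$ with negligible error. The approximation uses at most $C/h$ gates. It is a combination of gate values with total absolute coefficient at most $C/h$.

*Step 3: the centering velocity.* We have $R'(\rho)=\sqrt t\,\rho J_\rho^{-1}H_\rho(T_\rho z)g$, so
$$\sqrt t\,U(z)g=\int_0^{\bar\rho}\frac{R'(\rho)}\rho\,d\rho .$$
Lemma 5(a) controls the derivatives of both $R$ and the integrand. Interpolate the approximations from Step 2, and differentiate to obtain $R'$ at the nodes. Divide by the nodes, which are all at least $h/C$, and apply the quadrature rule.

The result $\hat F(z,g)$ approximates $\sqrt t\,U(z)g$ with negligible error. It uses at most $Ch^{-2}$ gates and has total absolute coefficient at most $Ch^{-3}=Cr^{-9}$.

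Every gate constructed so far has an argument of the form
$$y+\sqrt t\Big(\lambda z+\lambda'g+\sqrt t\sum_jc_jS_j\Big),\qquad|\lambda|,|\lambda'|\le1,\quad\sum_j|c_j|\le C.\tag{20}$$
Since $s_u$ is $2$-Lipschitz and $Ct$ is small, induction over the gates shows that every gate value is $C\sqrt t$-Lipschitz in $(z,g)$. Hence $\hat F$ is $Cr^{-9}\sqrt t$-Lipschitz.

*Step 4: the centering flow.* The vector $s_t(y)$ is itself a gate. The approximate velocity
$$\eta^{-1}\big(-\hat F(z,g),\ \hat f(z)-s_t(y)\big)$$
is $Cr^2$-Lipschitz, because $\sqrt t/\eta\le r^{11}$. It is accurate along the exact trajectory, whose law at every time is $\gamma\otimes\gamma$.

By Lemma 5(c), interpolation on the single cell $[0,1]$ already has negligible error. Let $\theta_q$ and $\omega_q$ be the Gauss–Legendre nodes and weights of this cell. The weights are positive and sum to one. They are at most $1/2$, by symmetry and because $k$ is even.

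Picard iteration gives approximations $\hat z_q$ of $z_{\theta_q}$. Define
$$y_q=y+\bar\rho\sqrt t\;\hat T_{\bar\rho}(\hat z_q).$$
Then $y_q$ approximates $y+\bar\rho\sqrt t\,T_{\bar\rho}(z_{\theta_q})$, which has law $\mathsf K_t(y)$. By Lemma 5(c), $\sum_q\omega_qs_{r^2t}(y_q)$ approximates $\int_0^1f(z_\theta)\,d\theta$. Both errors are negligible.

Since $t\ge r^B$, choosing $k>B+c+cB+1$ and then $r$ small makes these errors at most $r^Bw(y)$. Together with (4), this proves (i) and (ii).

*Step 5: size and weights.* Every iterate in Step 4 equals $(z,g)$ plus $\eta^{-1}$ times a combination of gate values, with total absolute coefficient at most $Cr^{-9}$. Substitute this into (20) and use $\sqrt t\le1/\eta$. This gives the form stated in the lemma, with coefficient sums at most $Cr^{-9}\le r^{-10}$. The number of gates is at most $Cr^{-6}\le r^{-7}$.

Let $\bar w$ be the largest value of $w$ over all gate arguments and outputs. Since $|s_u|\le2w$ and $r^{-10}\sqrt t/\eta\le r$,
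$$\bar w\le w(y)+\sqrt t\,(|z|+|g|)+2r\bar w .$$
Rearranging and taking $L^2$ norms proves (iii). ∎

### B.5 Proof of Lemma 4: making the noise Gaussian

The case $\sigma=0$ is immediate, so assume $\sigma>0$. Write $m_0=\nabla V(x)$ and $\ell=\log(1/\nu)$. It suffices to obtain error $C\nu$ for small $\nu$.

**Truncation.** Each answer lies within $2\sigma$ of $m_0$ with probability at least $3/4$. Draw $C\ell$ answers. Select one, $c$, that lies within $4\sigma$ of more than half of them, or an arbitrary answer if there is none. With probability at least $1-\nu$, more than half of the answers lie within $2\sigma$ of $m_0$, and then $|c-m_0|\le6\sigma$. Condition on such a value of $c$.

Put $R=((7\sigma)^p/\beta)^{1/(p-1)}$, and replace each further answer $G$ by
$$G'=c+(G-c)\mathbf 1\{|G-c|\le R\}.$$
Its mean $m$ satisfies $|m-m_0|\le(7\sigma)^p/R^{p-1}=\beta$. Moreover, $|G'-m|\le2R$ and $\mathbf E|G'-m|^2\le49\sigma^2$.

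Let $\bar G_0,\bar G_1,\dots$ be independent averages of $\lceil C_1^3\ell^2(1+\sigma^2/\eta^2+R/\eta)\rceil$ truncated answers, where $C_1$ is a large absolute constant.

We use Bernstein's inequality in Hilbert space [Pin94]. For $n$ independent centered vectors with norm at most $M$ and second moment at most $v$, the average has norm greater than $s$ with probability at most $2\exp(-ns^2/(2v+Ms))$. Hence
$$\mathbf P(|\bar G_i-m|>s\eta)\le2\exp\big(-C_1^3\ell^2\min(s,s^2)/100\big).\tag{21}$$
For $s_0=1/(C_1\sqrt\ell)$, this probability is at most $\nu^5$. Condition on a value of $\bar G_0$ such that $a=(m-\bar G_0)/\eta$ has norm at most $s_0$.

**Rejection.** We use the Poisson acceptance rule of [CCDR26]. Draw $\xi\sim\gamma$ and a Poisson variable $P$ of mean $2$. Using fresh batches, set
$$W_i=\langle\xi,\bar G_i-\bar G_0\rangle/\eta,$$
and let $[W_i]$ be its projection onto $[-1,1]$. Accept $\bar G_0+\eta\xi$ with probability $\prod_{i=1}^P(1+[W_i])/2$. Otherwise, repeat.

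Given $\xi$, the acceptance probability is $e^{\phi(\xi)-1}\ge e^{-2}$, where $\phi(\xi)=\mathbf E\big([W_1]\mid\xi\big)$. If $\phi(\xi)$ were equal to $\langle a,\xi\rangle$, the accepted vector would have law exactly $\mathcal N(m,\eta^2I)$.

Given $\bar G_1$, the variable $W_1$ is a centered Gaussian with standard deviation $|\bar G_1-\bar G_0|/\eta$. Thus (21) gives $\mathbf EW_1^4\le C$ and $\mathbf P(|W_1|>1)\le\nu^4$. It follows that
$$\|\phi(\xi)-\langle a,\xi\rangle\|_2\le\|W_1-[W_1]\|_2\le C\nu .$$
Since $|\phi|\le1$ and $|a|\le1$, the Cauchy–Schwarz inequality gives $\mathbf E|e^{\phi(\xi)}-e^{\langle a,\xi\rangle}|\le C\nu$. Both normalizing constants are at least $e^{-1}$. The accepted vector is therefore within total variation $C\nu$ of $\mathcal N(m,\eta^2I)$.

With probability at least $1-\nu$, one of the first $C\ell$ proposals is accepted. The total number of batches assigned to these proposals is Poisson with mean $2C\ell$. Stopping after a sufficiently large multiple of $\ell$ proposals or batches thus changes the law by at most $C\nu$. Since $R\le49(\sigma^p/\beta)^{1/(p-1)}$, the query bound follows. ∎
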